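# A GENERAL ACCELERATION THEOREM FOR HYBRID STEEPEST DESCENT IN MONOTONE DOUBLE-HIERARCHICAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a strongly monotone variational inequality posed over the solution set of a monotone Lipschitz variational inequality in a Hilbert space. We consider explicit schemes with periodic coefficients that are built from affine combinations and forward–backward steps. Suppose that such a scheme is stable when the operator is zero, that its proximal steps have nonnegative weights, and that an explicit number $\kappa$, which measures its damping of a planar rotation, is positive. We prove that, for sufficiently small step sizes, a hybrid steepest descent term with a suitable coefficient of order $1/k$ makes the scheme converge strongly to the hierarchical solution, with the optimal last-iterate residual $O(1/k)$. The condition $\kappa>0$ cannot be replaced by $\kappa<0$. The theorem covers the extragradient, Popov, reflected and forward-reflected methods with constant inertia in explicit ranges. It also shows that a $4$-periodic inertial parameter lets the forward–backward iteration attain this rate without cocoercivity.

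*2020 Mathematics Subject Classification.* 47H05, 47J20, 47J25, 65K15.

*Key words and phrases.* Variational inequality, hybrid steepest descent, inertial extrapolation, last-iterate rate, multistep method.

## 1. Introduction-preliminaries

**Problem 1.1.** Let $H$ be a real Hilbert space, let $g:H\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, and let $A:H\to H$ be monotone and $L$-Lipschitz continuous. Find a point of
$$S:=\{x\in H:\ 0\in Ax+\partial g(x)\}. \tag{1.1}$$

If $g$ is the indicator function of a closed convex set $C$, then $S=VI(C,A)$ and $\operatorname{prox}_{\sigma g}$ is the projection $P_C$. In general, $\operatorname{prox}_{\sigma g}$ is nonexpansive, and $z=\operatorname{prox}_{\sigma g}x$ if and only if $x-z\in\sigma\partial g(z)$. The operator $A+\partial g$ is maximally monotone, so $S$ is closed and convex [3]. We measure accuracy by the residual
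$$\operatorname{res}(x):=\operatorname{dist}(0,Ax+\partial g(x)).$$

**Problem 1.2.** (Double-hierarchical problem) Assume that $S\ne\emptyset$ and that $F:H\to H$ is $\eta$-strongly monotone and $\iota$-Lipschitz continuous. Find the unique point
$$x^*\in S\quad\text{such that}\quad\langle Fx^*,x-x^*\rangle\ge0\quad\forall x\in S. \tag{1.2}$$

The projection method $x_{n+1}=P_C(x_n-\lambda Ax_n)$ can diverge for monotone $A$. Remedies include the extragradient method [13], Popov's method [20], Tseng's method [25], and the reflected, golden ratio and forward-reflected methods [16, 17, 18]. Inertial terms [1, 15] are often added to them. Yamada's hybrid steepest descent method [27] selects the solution of (1.2) by adding a vanishing multiple of $-F$.

Liu, Tan and Cho [14] combined these ideas, for a pseudo-monotone lower level, in the iteration
$$\begin{cases}w_n=x_n+\vartheta_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_nAw_n),\\ x_{n+1}=(I-\mu_nF)P_C(y_n-\lambda_nAy_n).\end{cases} \tag{1.3}$$
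Their motive for the inertial term is speed. However, they assume $\vartheta_n\|x_n-x_{n-1}\|=o(\mu_n)$, which makes that term negligible, and they obtain no rate.

Moreover, the last projection in (1.3) starts from $y_n$, whereas the extragradient method starts from $w_n$. This is presumably a misprint, but it matters. Take $C=H=\mathbb R^2$, $F=I$, $\vartheta_n=0$, $\lambda_n=\lambda$, and let $A$ be the rotation by a right angle. Then $\|x_{n+1}\|=(1-\mu_n)(1+\lambda^2)\|x_n\|$, so (1.3) diverges. This raises two questions. Which schemes can be combined with hybrid steepest descent, and how fast is the result?

Stationary multistep methods cannot beat the last-iterate order $k^{-1/2}$ [11]. Yoon and Ryu [28] obtained the residual $O(1/k)$ by anchoring the extragradient method, which corresponds to $F=I-x_0$, and proved a matching lower bound. The same rate is known for anchored Popov methods [24], for constrained problems [7, 8], and for a momentum method [4]. For hierarchical problems, [21] gives an $O(1/k)$ lower-level rate in convex minimization. The recent paper [10] gives, for a specially designed method, residuals $O(k^{-\nu})$ with $\nu<1$ and $O(\sqrt{\ln k}/k)$ at the endpoint. Each of these analyses is tailored to its method. A whole class of multistep methods is treated in [2], for unconstrained strongly monotone and cocoercive problems.

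We need two lemmas. The first combines the transportation formula of [6] with an estimate for enlargements of Lipschitz operators, as in [19].

**Lemma 1.3.** *Let $A$ be monotone and $\varepsilon$-Lipschitz, let $\theta\in[0,1]$, and put $x_\theta=(1-\theta)x+\theta x'$. Then*
$$\|Ax_\theta-(1-\theta)Ax-\theta Ax'\|^2\le\varepsilon\langle Ax-Ax',x-x'\rangle .$$

*Proof.* Put $\bar a=(1-\theta)Ax+\theta Ax'$ and $h=\bar a-Ax_\theta$. Averaging the monotonicity inequalities for $(x,y)$ and $(x',y)$ gives
$$\langle\bar a-Ay,x_\theta-y\rangle+\theta(1-\theta)\langle Ax-Ax',x-x'\rangle\ge0 .$$
For $y=x_\theta+h/(2\varepsilon)$, the first term is at most $-\|h\|^2/(4\varepsilon)$. □

Given numbers $t_p$, call a finitely supported real family $(c_p)$ *$t$-flat* if $\sum c_p=\sum c_pt_p=0$.

**Lemma 1.4.** *Let $s\geq1$ and $\emptyset\ne P=P+s\subset\mathbb Z$. Let $t,t':P\to\mathbb R$ satisfy $t_{p+s}=t_p+1$ and $t'_{p+s}=t'_p+1$. Suppose that $\Phi:P\times P\to\mathbb R$ satisfies:*

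1. *$\Phi(p+s,q+s)=\Phi(p,q)$ and $\Phi(p,p)=0$;*
2. *$\sum c'_pc_q\Phi(p,q)=0$ whenever $c'$ is $t'$-flat and $c$ is $t$-flat;*
3. *$\liminf_{|N|\to\infty}\Phi(p,q+Ns)/|N|\ge0$ for all $p,q$;*
4. *for some $p_0$, $(1-x)^2\sum_{N\ge1}x^N|\Phi(p_0,p_0+Ns)|\to0$ as $x\uparrow1$.*

*Then $\Phi(p,q)=f_q-f_p$ for an $s$-periodic sequence $f$.*

*Proof.* By 1 and 2, the function $N\mapsto\Phi(p_0,p_0+Ns)$ has zero fourth difference, so it is a polynomial. By 4 it is constant. Put
$$\Gamma(p,q)=\Phi(p,q+s)-2\Phi(p,q)+\Phi(p,q-s)=\Phi(p-s,q)-2\Phi(p,q)+\Phi(p+s,q).$$
By 2, $\Gamma$ is affine in $t'_p$ for fixed $q$, and affine in $t_q$ for fixed $p$. It vanishes for $p\equiv q\equiv p_0\pmod s$. Hence it vanishes for $q\equiv p_0$ and all $p$, and then everywhere. Thus $\Phi(p,q+Ns)$ is affine in $N$, and its slope is zero by 3.

So $\Phi$ depends only on the residues modulo $s$. Any difference of two unit masses becomes flat after adding a multiple of $\mathbf 1_{p+s}-\mathbf 1_p$. Therefore 2 gives $\Phi(p,q)-\Phi(p_0,q)-\Phi(p,p)+\Phi(p_0,p)=0$. Take $f_q=\Phi(p_0,q)$. □

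In this paper we show that the optimal rate does not depend on a special design. Theorem 2.5 proves it, together with strong convergence to $x^*$, for every scheme that satisfies three conditions and uses a sufficiently small step. The conditions involve only the case $A=0$ and linear algebra on the coefficients, in the spirit of Dahlquist's equivalence theorem [9]. To our knowledge, no acceleration theorem of this generality was known. As an application, a periodic choice of $\vartheta_n$ repairs the double step in (1.3), once the term $F$ is moved inside the projections. We treat monotone lower levels only.

## 2. Algorithm and convergence

Our setting is the following.

- The data $A$, $g$, $F$ are as in Problems 1.1 and 1.2.
- A *scheme* consists of integers $s,d\ge1$ and real numbers $\alpha_{il},\beta_{il}$ ($i\in\mathbb Z$, $1\le l\le d$). They are $s$-periodic in $i$, and $\sum_l\alpha_{il}=1$. We put $\sigma_i=\sum_l\beta_{il}$.
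- Each index $i$ is either *proximal*, meaning $\sigma_i>0$, or *affine*, meaning that all $\beta_{il}$ vanish. At an affine index, $\operatorname{prox}_{\sigma_i\lambda g}$ denotes the identity.
- The $k$-th *period* is $I_k=\{(k-1)s+1,\dots,ks\}$.

> **Algorithm 1**
>
> **Require:** a scheme, a step size $\lambda>0$, numbers $\mu_k\ge0$, and points $z_{1-d},\dots,z_0\in H$.
>
> **for** $k=1,2,\dots$ **do**
>
>  Set $e_k:=\lambda\mu_kFz_{(k-1)s}$.
>
>  For $i\in I_k$, in increasing order, set
> $$z_i:=\operatorname{prox}_{\sigma_i\lambda g}\Big(\sum_l\alpha_{il}z_{i-l}-\lambda\sum_l\beta_{il}Az_{i-l}-\sigma_ie_k\Big).$$
> **end for**

We impose three conditions on the scheme.

**(C1)** If $A=0$, $e_k=0$ and $g$ has a minimizer, then $z_i-z_{i-1}\to0$. This is required in every Hilbert space, for every such $g$ and all starting points.

**(C2)** There are a number $b>0$, a *clock* $(t_i)$ and $s$-periodic *weights* $(\pi_i)$ such that
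$$t_{i+s}=t_i+b,\qquad t_i=\sum_l\alpha_{il}t_{i-l}+\sigma_i,\qquad \pi_i=\sum_l\alpha_{i+l,l}\pi_{i+l},\qquad\sum_{i\in I_1}\pi_i\sigma_i=b,$$
and $\pi_i\ge0$ at every proximal index.

**(C3)** With $\tau_{il}=t_i-t_{i-l}$,
$$\kappa:=\sum_{i\in I_1}\pi_i\sum_l\Big(\tfrac12\alpha_{il}\tau_{il}^2-\beta_{il}\tau_{il}\Big)>0 .$$

The clock describes motion in a constant field: if $g=0$, $e_k=0$ and $A\equiv a$, then $z_i=-\lambda t_ia$ is a trajectory. The weight $\pi_i$ measures the lasting effect of a perturbation at stage $i$. The sign condition in (C2) is automatic when a period contains only one proximal index. No sign condition is imposed on $\alpha_{il}$ or $\beta_{il}$.

The equation for $\pi$ implies that every sequence $(x_i)$ satisfies
$$\sum_{i\in I_k}\pi_i\sum_l\alpha_{il}(x_i-x_{i-l})=\sum_{j=1-d}^0\omega_j\big(x_{j+ks}-x_{j+(k-1)s}\big), \tag{2.1}$$
where $\omega_j=\sum_{l>-j}\pi_{j+l}\alpha_{j+l,l}$. Taking $x_i=t_i$ gives $\sum\omega_j=1$.

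In Propositions 2.1–2.4 we assume (C1)–(C3), and **the vectors $e_k$ are arbitrary**. Replacing $\beta$ by $\beta/b$ and $\lambda$ by $b\lambda$, and then absorbing $\lambda$ into $A$ and $g$, we may assume $b=\lambda=1$ and $t_0=0$. The new operator $A$ has Lipschitz constant $\varepsilon=b\lambda L$, computed with the original $b$ and $\lambda$. We assume $\varepsilon\le1$. The letter $M$ denotes constants that depend on neither the problem nor the trajectory.

Put $a_i=Az_i$, $y_k=z_{ks}$ and $u_k=y_{k-1}-y_k$. The letters $p,q$ denote proximal indices. For $p\in I_k$, put
$$r_p=\frac1{\sigma_p}\sum_l\alpha_{pl}(z_{p-l}-z_p),\qquad\bar a_p=\frac1{\sigma_p}\sum_l\beta_{pl}a_{p-l},\qquad v_p=r_p-\bar a_p-e_k .$$
Then $v_p\in\partial g(z_p)$. Finally, let
$$B_k=\sum_{(k-1)s-d+1<i\le ks}\|z_i-z_{i-1}\|^2 .$$

We first exclude fast growth.

**Proposition 2.1.** *For every $\rho>1$ there are $\varepsilon_\rho,M_\rho>0$ such that $B_n\le M_\rho\rho^{2n}B_1$ for all $n$, whenever $\varepsilon\le\varepsilon_\rho$ and $e_k$ is constant.*

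*Proof.* Let $p\in I_k$, and let $i\in I_{k+1}$ be proximal. Since $z_p=\operatorname{prox}_{\sigma_ig}(z_p+\sigma_iv_p)$,
$$\|z_i-z_p\|\le\Big\|\sum_l\alpha_{il}(z_{i-l}-z_p)-\sum_l\beta_{il}(a_{i-l}-\bar a_p)-\sigma_ir_p\Big\|.$$
Going through the period stage by stage gives $B_{k+1}\le MB_k$.

Suppose the assertion fails. Then there are trajectories with $\varepsilon\to0$, and indices $n\to\infty$, such that $\rho^{-2k}B_k\le\rho^{-2n}B_n\neq0$ for $k\le n$. Rescale so that $B_n=1$, and fix $p\in I_1$. All points up to period $k\le n$ lie within $M\rho^{k-n}$ of $z_p$.

The function $h=g-\langle v_p,\cdot\rangle$ is minimized at $z_p$. Each proximal stage can be written as
$$z_i=\operatorname{prox}_{\sigma_ih}\Big(\sum_l\alpha_{il}z_{i-l}-\sum_l\beta_{il}(a_{i-l}-\bar a_p)-\sigma_ir_p\Big).$$
Up to period $n$, the last two terms are $O(\varepsilon+\rho^{-n})$. So, for fixed $j$, the last $j$ periods differ by $o(1)$ from a trajectory with data $A=0$, $e_k=0$ and $h$.

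After translation, we obtain for every $j$ a convex function $h_j\ge h_j(0)=0$ and a trajectory as in (C1). Its starting points have norm at most $M\rho^{-j}$, and it satisfies $B_j\ge1/2$. In the Hilbert sum of the underlying spaces, the function $\sum_jh_j(x_j)$ is minimized at $0$, and its proximal map acts componentwise. The sum of the trajectories has $B_j\ge1/2$ for every $j$. This contradicts (C1). □

Next we measure the deviation from uniform motion. From now on, *flat* means $t$-flat. For any sequence $(x_i)$ write $\delta x_i=x_i-x_{i-s}$, and write $\delta e_k=e_k-e_{k-1}$. Define the *defects*
$$x_i^\flat=x_i-x_{ks}-(t_i-k)\,\delta x_{ks}\quad(i\in I_k,\ i<ks),\qquad x^\flat_{ks}=\delta^2x_{ks}.$$
Every flat combination $\sum c_ix_i$ with indices at most $ks$ is a linear combination of defects from periods at most $k$. Define also the nonnegative *gaps*
$$G(i,j)=\langle a_i-a_j,z_i-z_j\rangle,\qquad D(p,q)=g(z_q)-g(z_p)-\langle v_p,z_q-z_p\rangle .$$
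For $k\ge3$, put
$$Y_k=\sum_{i\in I_k}\big(\|z_i^\flat\|^2+\|a_i^\flat\|^2\big)+\|\delta e_k\|^2+\sum G(i,j)+\sum D(p,q).$$
The last two sums run over ordered pairs at distance at most $2s$ whose larger index lies in $I_k$. Since $D(p,q)\le\langle v_p-v_q,z_p-z_q\rangle$,
$$Y_k\le M\big(B_k+B_{k-1}+B_{k-2}+\|\delta e_k\|^2+\|\delta e_{k-1}\|^2\big). \tag{2.2}$$

An expression whose last period is $k$ is *controlled* if its modulus is at most $M(Y_k+\dots+Y_{k-h})$ for $k\ge h+3$. Here $M$ and $h$ depend only on the scheme and on the form of the expression. A vector is *small* if its squared norm is controlled.

For $p\in I_k$, put
$$\bar t_p=\frac1{\sigma_p}\sum_l\beta_{pl}t_{p-l},\qquad\theta_p=\bar t_p-t_p,\qquad\gamma_p=\pi_p\sigma_p,$$
$$w_p=a_p+v_p-\theta_p\delta v_p+e_k,\qquad\xi_p=\delta z_p+\tfrac12(w_p+w_{p-s}),$$
$$Q_k=\sum_{p\in I_k}\gamma_p\|w_p\|^2,\qquad\ell_k=Q_{k-1}-Q_k+2\langle\delta e_k,u_k\rangle .$$
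Note that $\gamma_p\ge0$ and $\sum_{p\in I_k}\gamma_p=1$. We regard $Q_k$ as a corrected squared speed, and $\ell_k$ as its loss in one period, net of forcing.

**Proposition 2.2.** *Flat combinations of the $z_i$ or of the $a_i$ are small. So are $r_p-u_k$, $\delta z_p+u_k$, $w_p-u_k$, $\delta w_p$ and $\xi_p$, for $p\in I_k$. Gaps at any fixed distance are controlled, and so is $\ell_k$.*

*Proof.* The first assertion follows from the definition of $Y_k$. By (C2), the combinations $r_p-u_k$, $\delta z_p+u_k$, $\delta r_p$ and $u_k-u_{k-1}$ are flat. Moreover,
$$w_p=r_p-\theta_p\delta r_p+(a_p-\bar a_p+\theta_p\delta\bar a_p)+\theta_p\delta e_k, \tag{2.3}$$
and the bracket is flat by the choice of $\theta_p$. This proves the second assertion.

If $\sum c'_i=\sum c_j=0$, then
$$\begin{aligned}\sum c'_pc_qD(p,q)&=-\Big\langle\sum c'_pv_p,\sum c_qz_q\Big\rangle,\\ \sum c'_ic_jG(i,j)&=-\Big\langle\sum c'_ia_i,\sum c_jz_j\Big\rangle-\Big\langle\sum c_ja_j,\sum c'_iz_i\Big\rangle .\end{aligned} \tag{2.4}$$
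Given two indices at distance greater than $2s$, use second differences with step $s$, starting from each index and directed towards the other. The right sides of (2.4) are then controlled, and all the other pairs on the left are closer together. Induction on the distance controls every gap.

Fix $N\ge1$. Write $p'=p-Ns$, $\Delta x_p=x_p-x_{p'}$ and $\Delta e=e_k-e_{k-N}$. By (2.4),
$$\begin{aligned}\langle\Delta w_p-\Delta e,\Delta z_p\rangle={}&G(p,p')+(1-\theta_p)\big[D(p,p')+D(p',p)\big]\\&+\theta_p\big[D(p-s,p')+D(p'-s,p)-D(p-s,p)-D(p'-s,p')\big].\end{aligned} \tag{2.5}$$
Hence the left side is controlled. The definition of $\xi_p$ gives, with sums over $p\in I_k$,
$$\sum\gamma_p\langle\delta w_p-\delta e_k,\delta z_p\rangle=\tfrac12\ell_k+\sum\gamma_p\langle\delta w_p,\xi_p\rangle-\sum\gamma_p\langle\delta e_k,\delta z_p+u_k\rangle . \tag{2.6}$$
Together with (2.5) for $N=1$, this controls $\ell_k$. □

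The next proposition is the central step. It says that every deviation from uniform motion costs speed. The idea of averaging over time shifts to construct a bad convex function in a larger space appears, for Lur'e systems, in [12]. Here we apply it to accelerations.

**Proposition 2.3.** *Let $K$ be a sufficiently large integer and put $W_k=Y_k+\dots+Y_{k-K+1}$. If $\varepsilon\le1/K$ and $2K\le m\le n$, then*
$$\frac1K\sum_{m<k\le n}Y_k\le\sum_{m<k\le n}\big(\ell_k+K\|\delta e_k\|^2\big)+K(W_m+W_n). \tag{2.7}$$

*Proof.* Suppose that (2.7) fails for arbitrarily large $K$, each time for some problem, trajectory and pair $m,n$.

*Step 1: averages.* Since $\ell_k$ is controlled, $\sum_{m<k\le n}|\ell_k|\le M(\sum_{m<k\le n}Y_k+W_m)$. Thus $\sum_{m<k\le n}Y_k>0$ for large $K$, and we rescale this sum to $1$. The failure of (2.7) then gives
$$W_m+W_n+\sum_{m<k\le n}\|\delta e_k\|^2=O(1/K),\qquad\sum_{m<k\le n}\ell_k<1/K .$$
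For a controlled expression $X$ with fixed indices, let $X^{[j]}$ be its shift by $j$ periods. Define, along a fixed free ultrafilter,
$$\mathbb EX=\lim_K\sum_{m-K/2<j\le n-K/2}X^{[j]} .$$
The sums are bounded. A shift by one period changes them by $O(W_m+W_n)$. Hence $\mathbb E$ is linear, positive and shift invariant, and
$$\mathbb EY_0=1,\qquad\mathbb E\|\delta e_0\|^2=0,\qquad\mathbb E\ell_0\le0 . \tag{2.8}$$

Consider formal finite combinations of the symbols $z_i^\flat$, $a_i^\flat$, $\delta e_k$, with the semi-inner product $\mathbb E\langle X,X'\rangle$. Let $\mathcal H$ be the Hilbert space obtained by taking the quotient and completing. The shift by one period induces a unitary operator $U$ on $\mathcal H$, and $\delta$ acts on $\mathcal H$ as $I-U^{-1}$.

In $\mathcal H$ we have $\delta e_k=0$. Every flat combination $\sum c_ia_i$ also vanishes there. To see this, choose integers $j<j'$ with all the relevant $t_i$ in $[j,j']$. Up to a small vector, $z_i$ is the affine interpolant of $y_j$ and $y_{j'}$ at time $t_i$. Lemma 1.3 and Lipschitz continuity bound the squared distance from $a_i$ to the interpolant of $a_{js}$ and $a_{j's}$ by $\varepsilon$ times a controlled expression. Flat combinations annihilate the interpolant, and $\varepsilon\to0$.

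*Step 2: an identity for long lags.* Put $\bar D=\mathbb ED$, $\bar G=\mathbb EG$ and $d_p(N)=\bar D(p,p+Ns)$. On $\mathcal H$ define
$$E_N=I+U^{-1}+\dots+U^{1-N},\qquad\langle X,X'\rangle_N=\langle E_NX,E_NX'\rangle ,$$
with associated seminorm $\|\cdot\|_N$. Then
$$\|\delta X\|_N\le2\|X\|,\qquad\langle\delta X,X+U^{-1}X\rangle_N=0 . \tag{2.9}$$

For the moment, abbreviate $X_i=\delta w_{p-is}-\delta e_{k-i}$ and $Z_i=\delta z_{p-is}$. The left side of (2.5) equals
$$N\sum_{0\le i<N}\langle X_i,Z_i\rangle+\sum_{0\le i,j<N}\langle X_i,Z_j-Z_i\rangle .$$
In the double sum, substitute $\delta z_p=\xi_p-\bar w_p$, where $\bar w_p=\frac12(w_p+w_{p-s})$. For $h\ge1$,
$$\bar w_{p\pm hs}-\bar w_p=\pm\big(\tfrac12I+U^{\pm1}+\dots+U^{\pm(h-1)}+\tfrac12U^{\pm h}\big)\delta w_p\quad\text{in }\mathcal H.$$
Since $\langle X,U^jX\rangle=\langle X,U^{-j}X\rangle$, the $\bar w$-terms for $(i,j)$ and $(j,i)$ cancel under $\mathbb E$. Using (2.6) for the single sum, we obtain
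$$\begin{aligned}&\sum_{p\in I_0}\gamma_p\Big\{\bar G(p,p+Ns)+(1-\theta_p)\big[d_p(N)+d_p(-N)\big]\\&\qquad\qquad+\theta_p\big[d_p(N+1)+d_p(1-N)-2d_p(1)\big]\Big\}=\frac{N^2}2\,\mathbb E\ell_0+\sum_{p\in I_0}\gamma_p\langle\delta w_p,\xi_p\rangle_N .\end{aligned} \tag{2.10}$$

*Step 3: the appearance of $\kappa$.* Put $\zeta=u_0-u_{-1}$ and, for $p\in I_0$, $\varphi_p=w_p-u_0$. For $i\in I_k$ write
$$z_i=y_k-(t_i-k)u_k+\hat z_i .$$
Thus $\hat z_i=z_i^\flat$ for $i<ks$, and $\hat z_{ks}=0$. For $p\in I_0$, the following identities hold in $\mathcal H$:
$$\delta w_p=\zeta+\delta\varphi_p,\qquad\xi_p=-(t_p+\tfrac12)\zeta+\delta\hat z_p+\tfrac12(I+U^{-1})\varphi_p .$$
By (2.9), uniformly in $N$,
$$\sum\gamma_p\langle\delta w_p,\xi_p\rangle_N=-\Big(\sum\gamma_pt_p+\tfrac12\Big)\|\zeta\|_N^2+\Big\langle\zeta,\sum\gamma_p\varphi_p\Big\rangle_N+O(1+\|\zeta\|_N).$$

Let $T=\sum\omega_jt_j$. The combination $X=\sum\omega_jz_j-y_0+Tu_0$ is flat. Affine indices contribute zero to (2.1) for $x_i=z_i$, so
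$$\sum\gamma_pr_p=u_0+T\zeta-\delta X .$$
With (2.3) and $\delta r_p=\zeta+\delta(r_p-u_0)$, this gives
$$\sum\gamma_p\varphi_p=\Big(T-\sum\gamma_p\theta_p\Big)\zeta+\delta X'\quad\text{for some }X'\in\mathcal H .$$
Next, (2.1) for $x_i=t_i^2$ and the definition of $\theta_p$ give, with $i\in I_0$,
$$2T-1=2\sum\gamma_pt_p-\sum_{i,l}\pi_i\alpha_{il}\tau_{il}^2,\qquad\sum\gamma_p\theta_p=-\sum_{i,l}\pi_i\beta_{il}\tau_{il}.$$
Combining these identities, we find that, uniformly in $N$,
$$\sum\gamma_p\langle\delta w_p,\xi_p\rangle_N=-\kappa\|\zeta\|_N^2+O(1+\|\zeta\|_N). \tag{2.11}$$

*Step 4: a sequence with stationary increments.* By (2.8), (2.11) and (C3), the left side of (2.10) plus $\frac\kappa2\|\zeta\|_N^2$ is bounded above. Apply the Abel mean
$$\operatorname{Av}_xf=(1-x)\sum_{N\ge1}x^{N-1}f(N),\qquad0<x<1 .$$
The series converge, because by (2.4) the averaged gaps have bounded fourth differences in $N$. We have
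$$\operatorname{Av}_xd_p(N+1)=\frac{\operatorname{Av}_xd_p(N)-(1-x)d_p(1)}x,\qquad\operatorname{Av}_xd_p(1-N)=x\operatorname{Av}_xd_p(-N).$$
So the coefficients of $\operatorname{Av}_xd_p(N)$ and $\operatorname{Av}_xd_p(-N)$ inside the braces tend to $1$ as $x\uparrow1$. Choose $p_0\in I_0$ with $\gamma_{p_0}>0$. Since the gaps and the $\gamma_p$ are nonnegative,
$$\operatorname{Av}_x\|\zeta\|_N^2,\quad\operatorname{Av}_xd_{p_0}(N),\quad\operatorname{Av}_x\bar G(p_0,p_0+Ns)\quad\text{stay bounded as }x\uparrow1 . \tag{2.12}$$

The vectors $h_x=\operatorname{Av}_xE_N\zeta=\sum_{j\ge0}x^jU^{-j}\zeta$ are therefore bounded, and $(I-xU^{-1})h_x=\zeta$. A weak cluster point $\tilde u$ satisfies $\delta\tilde u=\zeta$. We may take $\tilde u$ orthogonal to the fixed vectors of $U$. Define in $\mathcal H$
$$\tilde y_0=0,\qquad\tilde y_{k-1}-\tilde y_k=U^k\tilde u,\qquad\tilde z_i=\tilde y_k-(t_i-k)U^k\tilde u+\hat z_i\quad(i\in I_k).$$
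The defects of $\tilde z$ are the vectors $z_i^\flat\in\mathcal H$. Hence every flat combination of $\tilde z$ equals the corresponding combination of $z$ in $\mathcal H$. In particular, $\tilde z_i=\sum_l\alpha_{il}\tilde z_{i-l}$ at affine indices. Furthermore,
$$\tilde z_{i+s}-\tilde z_{j+s}=U(\tilde z_i-\tilde z_j),\qquad\|\tilde z_{i+Ns}-\tilde z_i\|=o(|N|), \tag{2.13}$$
where the second relation follows from the mean ergodic theorem.

*Step 5: application of (C1).* Put
$$\tilde r_p=\frac1{\sigma_p}\sum_l\alpha_{pl}(\tilde z_{p-l}-\tilde z_p),\qquad\Phi(p,q)=\bar D(p,q)+\langle\tilde r_p,\tilde z_q-\tilde z_p\rangle .$$
We check Lemma 1.4 with $t'=\bar t$. If $c'$ is $\bar t$-flat, then $\sum c'_p\bar a_p$ is a flat combination of the $a_i$. By Step 1, $\sum c'_pv_p=\sum c'_p\tilde r_p$ in $\mathcal H$, so (2.4) gives condition 2. Conditions 1, 3 and 4 follow from $\bar D\ge0$, (2.12) and (2.13). Thus, for a periodic sequence $f$,
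$$f_q-f_p-\langle\tilde r_p,\tilde z_q-\tilde z_p\rangle=\bar D(p,q)\ge0 .$$

Define the lower semicontinuous convex function
$$\tilde g(x)=\max\Big\{\min_pf_p,\ \sup_p\big(f_p+\langle\tilde r_p,x-\tilde z_p\rangle\big)\Big\}.$$
Then $\tilde g(\tilde z_p)=f_p$ and $\tilde r_p\in\partial\tilde g(\tilde z_p)$. Since $f$ is periodic, $\tilde g$ attains its minimum. So $\tilde z$ is a trajectory of the kind considered in (C1), and its increments tend to zero. Their norms are periodic by (2.13), so $\tilde z$ is constant.

Consequently every $z_i^\flat$ vanishes in $\mathcal H$. Also $\bar D(p,q)=f_q-f_p\ge0$ for all $p,q$, which forces $\bar D=0$. Lemma 1.4 applies as well to $\bar G$, with $P=\mathbb Z$ and $t'=t$, by (2.4), Step 1 and (2.12). As $\bar G\ge0$, it gives $\bar G=0$. Hence $\mathbb EY_0=0$, contrary to (2.8). □

We now fix $K$ and turn (2.7) into a one-step inequality, using Willems's required-supply construction [26]. The result is a discrete counterpart of the estimate $\frac{d}{dt}\|\dot x\|^2\le-2\langle\dot e,\dot x\rangle$ for the inclusion $0\in\dot x+Ax+\partial g(x)+e$; compare [5].

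**Proposition 2.4.** *There are $K,c,M,\varepsilon_1>0$, depending only on the scheme, with the following property. If $\varepsilon\le\varepsilon_1$, then every trajectory admits numbers $\Psi_k\ge0$, $k\ge2K$, such that*
$$B_k+W_k\le M\Psi_k,\qquad\big|\sqrt{\Psi_k}-\|u_k\|\big|\le M\sqrt{W_k}, \tag{2.14}$$
*and, for $k>2K$,*
$$\Psi_k+c(W_k+W_{k-1})\le\Psi_{k-1}+2\langle\delta e_k,u_k\rangle+K\|\delta e_k\|^2 . \tag{2.15}$$

*Proof.* By Propositions 2.2 and 2.3, we can take $K\ge2$ so large that (2.7) holds and
$$\|w_p-u_k\|^2\le MW_k\quad(p\in I_k),\qquad B_k\le M(\|u_k\|^2+W_k). \tag{2.16}$$
Put $P_k=2\langle\delta e_k,u_k\rangle+K\|\delta e_k\|^2$ and
$$R_n=\min_{2K\le m\le n}\Big\{Q_m+KW_m+\sum_{m<k\le n}(P_k-Y_k/K)\Big\}.$$
By (2.7) and the definition,
$$|R_n-Q_n|\le KW_n,\qquad R_n\le R_{n-1}+P_n-Y_n/K .$$

We claim that $R_n\ge0$. Suppose that $R_n<0$. This number depends only on periods up to $n$, so we may continue the trajectory with $e_k=e_n$ for $k>n$. Put $T_j=-R_n+K^{-1}\sum_{n<k\le j}Y_k>0$. For $j\ge n+K$,
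$$T_j\le-R_j\le KW_j=K^2(T_j-T_{j-K}).$$
Hence $T_j$, and with it $W_j$, grows at least like $\rho_0^{2j}$, where $\rho_0=(1-K^{-2})^{-1/(2K)}>1$. Choose $1<\rho<\rho_0$ and $\varepsilon_1=\min\{1/K,\varepsilon_\rho\}$. This growth contradicts (2.2) and Proposition 2.1, applied from period $n$ on.

Now set
$$\Psi_n=R_n+\frac1{2K^2}\sum_{j=0}^{K-1}(K-j)Y_{n-j}.$$
From $n-1$ to $n$, the sum changes by $KY_n-W_{n-1}$. This gives (2.15) with $c=1/(4K^2)$. Moreover, $\Psi_n\ge W_n/(2K^2)$ and $|\Psi_n-Q_n|\le(K+1)W_n$. Together with (2.16), these bounds give (2.14). □

We can now prove the main result, which is stated in the original scaling.

**Theorem 2.5.** *Let a scheme satisfy (C1)–(C3). There is $\varepsilon_0>0$, depending only on the scheme, with the following property. Consider Problem 1.2, let $0<\lambda L\le\varepsilon_0$, and run Algorithm 1 with*
$$\mu_k=\frac{\chi}{b\lambda\eta\,k^{\nu}},\qquad0<\nu\le1,\quad\chi>0,\quad\text{and }\chi>1\text{ if }\nu=1 .$$
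*Then $z_i\to x^*$ strongly. Moreover, put $\Lambda=\max_{i\le0}\|z_i-x^*\|+\|Fx^*\|/\eta$. For every $k\ge1$ and every proximal index $p\in I_k$,*
$$\operatorname{res}(z_p)\le\frac{M\Lambda}{\lambda k^\nu},\qquad\langle Fz_p,z_p-x\rangle\le\frac{M\eta\Lambda}{k^{1-\nu}}\|z_p-x\|\quad\forall x\in S . \tag{2.17}$$
*The constant $M$ depends only on the scheme, $\nu$, $\chi$ and $\iota/\eta$.*

*Proof.* Take $\varepsilon_0=\varepsilon_1/b$. Normalize as before, and also make $\eta=1$. Then $e_k=\mu_kFy_{k-1}$ with $\mu_k=\chi k^{-\nu}$. Put
$$\Lambda_k=\max_{i\le ks}\|z_i-x^*\|+\|Fx^*\|,\qquad f_k=k^{-1-\nu}\Lambda_k .$$
The point $x^*$ is fixed by every stage without the term $e_k$, and the stages are Lipschitz. Hence
$$\Lambda_k\le M\Lambda_{k-1},\qquad\Lambda_0=\Lambda . \tag{2.18}$$

*Step 1: the speed.* We have
$$\delta e_k=\mu_k(Fy_{k-1}-Fy_{k-2})+(\mu_k-\mu_{k-1})Fy_{k-2}.$$
So $\|\delta e_k\|\le M(\mu_k\sqrt{\Psi_{k-1}}+f_k)$. Strong monotonicity and $\|u_k-u_{k-1}\|^2\le W_k$ give
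$$\langle\delta e_k,u_k\rangle\le-\mu_k\|u_{k-1}\|^2+Mf_k\|u_{k-1}\|+\|\delta e_k\|\sqrt{W_k}.$$
By (2.14), $\|u_{k-1}\|^2\ge\Psi_{k-1}-M\sqrt{\Psi_{k-1}W_{k-1}}$. Insert these bounds in (2.15) and use Young's inequality:
$$\Psi_k+\tfrac c2W_k\le(1-2\mu_k+M\mu_k^2)\Psi_{k-1}+Mf_k\sqrt{\Psi_{k-1}}+Mf_k^2 . \tag{2.19}$$

By the assumption on $\chi$, there are $c'>0$ and $k_1>2K$ such that
$$0\le\frac{k^2}{(k-1)^2}(1-2\mu_k+M\mu_k^2)\le1-c'k^{-\nu}\qquad(k\ge k_1).$$
Suppose that $\sqrt{\Psi_{k-1}}\le M_1\Lambda_{k-1}/(k-1)$ with $M_1\ge1$. Then (2.19) yields
$$k^2\Psi_k\le M_1^2\Lambda_k^2\big(1-c'k^{-\nu}+Mk^{-\nu}/M_1\big).$$
Also $\Psi_{k_1}\le M\Lambda_{k_1}^2$, by (2.2) and (2.14). Taking $M_1$ large, we obtain by induction
$$B_k+W_k+\Psi_k\le M\Lambda_k^2/k^2\qquad(k\ge k_1). \tag{2.20}$$

For $j\ge k_1$, summing (2.19) over $j<k\le\min\{2j,n\}$ bounds the sum of these $W_k$ by $M\Lambda_n^2j^{-1-\nu}$. The Cauchy–Schwarz inequality and summation over dyadic blocks give
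$$\sum_{m<k\le n}\sqrt{W_k}\le M\Lambda_nm^{-\nu/2}\qquad(k_1\le m\le n). \tag{2.21}$$

For $p\in I_k$ we have $a_p+v_p+e_k=r_p+a_p-\bar a_p$, whose norm is at most $M\sqrt{B_k}$. By (2.20), and trivially for $k<k_1$,
$$\|a_p+v_p+\mu_kFz_p\|\le M\Lambda_k/k,\qquad\|a_p+v_p\|\le M\Lambda_kk^{-\nu}. \tag{2.22}$$

*Step 2: the distance to $x^*$.* Fix a residue class of proximal indices. Let $p$ be its member in $I_k$, write $\theta=\theta_p$, and put
$$D_k^*=g(x^*)-g(z_p)-\langle v_p,x^*-z_p\rangle .$$
Since $-Ax^*\in\partial g(x^*)$ and $A$ is monotone,
$$0\le D_k^*\le\langle a_p+v_p,z_p-x^*\rangle\le M\Lambda_k^2k^{-\nu}. \tag{2.23}$$
Direct expansion gives $\langle\delta v_p,z_p-x^*\rangle=D_k^*-D_{k-1}^*+D(p-s,p)$. Hence, by the definition of $w_p$,
$$\langle w_p-e_k,z_p-x^*\rangle\ge-\theta(D_k^*-D_{k-1}^*)-MW_k .$$

Put $\epsilon_k=\Lambda_k\sqrt{W_k}+\Lambda_k^2k^{-1-\nu}$. For $k>k_1$, (2.16) and (2.20) give
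$$\langle w_p,z_p-x^*\rangle\le\tfrac12\|y_{k-1}-x^*\|^2-\tfrac12\|y_k-x^*\|^2+M\epsilon_k,$$
$$\langle e_k,z_p-x^*\rangle\ge\mu_k\|y_k-x^*\|^2+\mu_k\langle Fx^*,y_k-x^*\rangle-M\epsilon_k .$$
Define
$$h_k=\tfrac12\|y_k-x^*\|^2-\theta D_k^*,\qquad\phi_k=-\tfrac12\|y_k-x^*\|^2-\langle Fx^*,y_k-x^*\rangle-\theta D_k^* .$$
The last three inequalities give $(1+\mu_k)h_k\le h_{k-1}+\mu_k\phi_k+M\epsilon_k$. With $\Pi=\prod_{m<k\le n}(1+\mu_k)^{-1}$, iteration and (2.21) yield
$$h_n\le\Pi h_m+(1-\Pi)\max_{m<k\le n}\phi_k+M\Lambda_n^2m^{-\nu/2}\qquad(k_1\le m<n). \tag{2.24}$$

*Step 3: boundedness and the rates.* By (2.20) and (2.23),
$$\phi_k\le\tfrac12\|Fx^*\|^2+M\Lambda_k^2k^{-\nu},\qquad\|z_i-x^*\|^2\le4h_k+M\Lambda_k^2k^{-\nu}\quad(i\in I_k).$$
Applying (2.24) at every time up to $n$, we get
$$\Lambda_n^2\le M\Lambda_m^2+M\Lambda_n^2m^{-\nu/2},$$
with $M$ independent of $m$ and $n$. Fix $m$ so that $Mm^{-\nu/2}\le1/2$. With (2.18), this proves $\sup_n\Lambda_n\le M\Lambda$.

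Since $a_p+v_p\in(A+\partial g)z_p$, the first bound in (2.17) follows from (2.22). So does the second, because $\langle a_p+v_p,z_p-x\rangle\ge0$ for $x\in S$.

*Step 4: strong convergence.* We have $a_p+v_p\to0$ and $z_p-y_k\to0$. By maximal monotonicity, every weak cluster point of the bounded sequence $(y_k)$ lies in $S$. Then (1.2) and (2.23) give $\limsup\phi_k\le0$.

In (2.24), let $n\to\infty$, so that $\Pi\to0$, and then let $m\to\infty$. We obtain $\limsup h_n\le0$. As $D_n^*\to0$, it follows that $y_n\to x^*$. Finally, $B_n\to0$ gives $z_i\to x^*$. □

For $\nu=1$ and $\lambda=\varepsilon_0/L$, the residual is $O(L\Lambda/k)$. This order is optimal. Indeed, take $g=0$, $F=I-z_0$ and equal starting points. Then $\Lambda=2\operatorname{dist}(z_0,S)$, and the iterates lie in $z_0$ plus the span of the computed values of $A$. For such methods, the worst-case residual after $N$ evaluations is at least a constant times $L\operatorname{dist}(z_0,S)/N$ [28].

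The next proposition explains condition (C3).

**Proposition 2.6.** *Assume (C1), (C2) and $\kappa<0$. Let $H=\mathbb C$, viewed as a real plane, and let $g=0$, $Az=\mathrm iLz$ and $F=I$. For every sufficiently small $\lambda>0$ there is $\bar\mu>0$ such that Algorithm 1 has an exponentially growing trajectory whenever $0\le\mu_k\le\bar\mu$ for all $k$.*

*Proof.* Put $\zeta=\mathrm i\lambda L$. One period acts on the last $d$ points by a matrix $\mathcal M(\zeta)+O(\mu_k)$, where $\mathcal M$ is polynomial in $\zeta$. By (C1) with $g=0$, the eigenvalue $1$ of $\mathcal M(0)$ is algebraically simple, and all other eigenvalues have modulus less than $1$.

The perturbed eigenvector gives a solution for $\mu_k=0$ of the form $z_i=\exp(-t'_i\zeta+o_i\zeta^2+O(\zeta^3))$, where $t'_{i+s}-t'_i$ and $o_{i+s}-o_i$ are constant. At first order, $t'$ solves the clock recurrence, so $t'-t$ is constant by (C1). At second order,
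$$\sum_l\alpha_{il}(o_i-o_{i-l})=\sum_l\big(\tfrac12\alpha_{il}\tau_{il}^2-\beta_{il}\tau_{il}\big).$$
By (2.1), $o_{i+s}-o_i=\kappa$. So the eigenvalue is $\exp(-b\zeta+\kappa\zeta^2+O(\zeta^3))$, and its modulus exceeds $1$ for small $\lambda$.

Split the state as $(x_1,x_2)$ along this eigenvector and the complementary invariant subspace. Give the latter a norm in which $\mathcal M(\zeta)$ is a contraction. For small $\bar\mu$, every period preserves the cone $\|x_2\|\le|x_1|$ and multiplies $|x_1|$ there by at least a fixed factor greater than $1$. □

We close with applications. The first includes the extragradient reading of (1.3), with $F$ inside the proximal steps and with inertia that does not vanish.

**Corollary 2.7.** *Let $|\vartheta|<1$, $\varrho>0$ and $\varrho'=\vartheta+(1-\vartheta)\varrho$. Consider*
$$w_k=x_k+\vartheta(x_k-x_{k-1}),\qquad x_{k+1}=\operatorname{prox}_{\lambda g}\big(w_k-\lambda(V_k+\mu_kFx_k)\big),$$
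*with one of the following choices:*

- *(extragradient) $V_k=A\tilde x_k$, where $\tilde x_k=\operatorname{prox}_{\varrho\lambda g}\big(w_k-\varrho\lambda(Aw_k+\mu_kFx_k)\big)$;*
- *(Popov) the same, with $A\tilde x_{k-1}$ in place of $Aw_k$;*
- *(reflected) $V_k=A\big(x_k+\varrho'(x_k-x_{k-1})\big)$;*
- *(forward-reflected) $V_k=Ax_k+\varrho'(Ax_k-Ax_{k-1})$.*

*Then Theorem 2.5 applies, with $b=1/(1-\vartheta)$, if*
$$\varrho>\frac12+\frac{\vartheta(1+\vartheta)}{2(1-\vartheta)^2}.$$
*Under the opposite strict inequality, Proposition 2.6 applies.*

*Proof.* Give $x_k$ the time $kb$ and $w_k$ the time $(k+\vartheta)b$. In each case, the weighted time of the evaluation points in $V_k$ is that of $w_k$ plus $\varrho$. The stages $w_k$ and $x_k$ have weight $b$, and any other stage has weight $0$. This gives (C2) and
$$\kappa=b\Big(-\tfrac12\vartheta(1+\vartheta)b^2+\tfrac12-(1-\varrho)\Big).$$
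For (C1), take $\lambda=1$ and put $d_k=x_k-x_{k-1}$. The subgradient inequality gives
$$g(x_k)-g(x_{k+1})\ge\|d_{k+1}\|^2-\vartheta\langle d_k,d_{k+1}\rangle , \tag{2.25}$$
so $\sum\|d_k\|^2<\infty$. When $\tilde x_k$ is present, nonexpansiveness gives $\|\tilde x_k-x_{k+1}\|\le|1-\varrho|\,\|w_k-x_{k+1}\|\to0$. □

For the usual methods $\varrho=1$, and the condition reads $-1<\vartheta<1/3$. A larger $\varrho$ admits any $\vartheta\in(-1,1)$.

The golden ratio scheme uses $\bar x_k=(1-\alpha)x_k+\alpha\bar x_{k-1}$ and $x_{k+1}=\operatorname{prox}_{\lambda g}(\bar x_k-\lambda Ax_k)$, with $0<\alpha<1$. For $A=0$ it is a relaxed proximal iteration, so (C1) holds. Its two weights are $1$ and $1-\alpha$, with $b=1-\alpha$ and $\kappa=(1-\alpha)(3\alpha-1)/2$. Thus Theorem 2.5 applies for $1<1/\alpha<3$. This is the sharp convergence range found in [23] for the unaccelerated method.

In the last application, inertia replaces the extragradient correction altogether. Periodic negative step sizes are used for a related purpose in [22]. Here the step size is constant and positive.

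**Corollary 2.8.** *Let $(j,\alpha)=(1,7/4)$ or $(j,\alpha)=(2,5/4)$. For $n=4k-3,\dots,4k$, let $\vartheta_n$ take in turn the values*
$$0,\qquad\alpha,\qquad-\frac1{1+\alpha},\qquad\alpha,$$
*and set*
$$x_{n+1}=T_k^{\,j}\big(x_n+\vartheta_n(x_n-x_{n-1})\big),\qquad T_kx=\operatorname{prox}_{\lambda g}\big(x-\lambda Ax-\lambda\mu_kFx_{4k-3}\big).$$
*Then Theorem 2.5 applies, with $b=(3+\alpha)j$.*

The case $j=1$ is the inertial forward–backward method [15], normally analysed for cocoercive $A$. The case $j=2$ is the double step printed in (1.3).

*Proof.* One period consists of four iterations. If $x_{4k-3}$ has time $0$, the next four iterates have times $j$, $(2+\alpha)j$, $(2+\alpha)j$, $(3+\alpha)j$. The stages of the four iterations have weights $1$, $0$, $1+\alpha$, $1$, respectively. This verifies (C2).

The proximal stages contribute $-b/2$ to $\kappa$. Among the affine stages, only the third contributes, and it gives $\alpha(1+\alpha)j^2/2$. Hence
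$$\kappa=\tfrac j2\big(j\alpha(1+\alpha)-3-\alpha\big),$$
which equals $1/32$ in the first case and $11/8$ in the second.

For (C1), take $\lambda=1$ and put $d_n=x_n-x_{n-1}$. If $j=1$, sum (2.25), with $\vartheta=\vartheta_n$, over a period. The decrease of $g$ is bounded below by a quadratic form in the four new increments. Its matrix is tridiagonal, with diagonal entries $1$ and off-diagonal moduli $7/8$, $2/11$, $7/8$. Its leading minors are
$$1,\qquad\tfrac{15}{64},\qquad\tfrac{15}{64}-\tfrac4{121},\qquad\big(\tfrac{15}{64}\big)^2-\tfrac4{121}.$$
They are positive, so $d_n\to0$.

If $j=2$, let $w=x_n+\vartheta_nd_n$, $y=\operatorname{prox}_gw$, $v=w-y$ and $v'=y-x_{n+1}$. The subgradient inequalities at $y$ and $x_{n+1}$, together with $g(y)\ge g(x_{n+1})+\|v'\|^2$, give
$$2\big(g(x_n)-g(x_{n+1})\big)\ge\langle v+v',x_n-x_{n+1}\rangle+\|v'\|^2-\langle v,v'\rangle .$$
The sum of the last two terms is at least $-\|v+v'\|^2/8$, and $v+v'=\vartheta_nd_n-d_{n+1}$. Therefore
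$$16\big(g(x_n)-g(x_{n+1})\big)\ge7\|d_{n+1}\|^2-6\vartheta_n\langle d_n,d_{n+1}\rangle-\vartheta_n^2\|d_n\|^2 .$$
Over a period, we obtain a tridiagonal matrix with diagonal $87/16$, $7-16/81$, $87/16$, $7$ and off-diagonal moduli $15/4$, $4/3$, $15/4$. It is strictly diagonally dominant, so $d_n\to0$. Finally, monotonicity of $\partial g$ gives $\langle v,v'\rangle\ge\|v'\|^2$. Hence $\|v\|\le\|v+v'\|\to0$, and (C1) follows. □

## 3. Conclusion

For a monotone Lipschitz lower level and a strongly monotone Lipschitz upper level, hybrid steepest descent both selects the hierarchical solution and accelerates the underlying scheme. Every scheme satisfying (C1)–(C3), run with a sufficiently small step and the coefficients of Theorem 2.5 with $\nu=1$, converges strongly with the optimal last-iterate residual $O(1/k)$. No potential function for the accelerated method has to be found.

The result has limits. The threshold $\varepsilon_0$ and the constants come from a compactness argument and are not explicit, so the theorem does not improve the known constants for individual anchored methods. It does not cover pseudo-monotone lower levels, or corrections made outside a proximal step, as in Tseng's method. We also leave open the cases of $\kappa=0$ and of negative proximal weights.

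## References

[1] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal. **9** (2001), 3–11.

[2] I. Anagnostides and I. Panageas, *Frequency-domain representation of first-order methods: a simple and robust framework of analysis*, arXiv:2109.04603.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] R. I. Boţ, E. R. Csetnek and D.-K. Nguyen, *Fast optimistic gradient descent ascent (OGDA) method in continuous and discrete time*, Found. Comput. Math. **25** (2025), 163–222.

[5] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[6] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter, *ε-Enlargements of maximal monotone operators: theory and applications*, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, pp. 25–43.

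[7] Y. Cai, A. Oikonomou and W. Zheng, *Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion*, Proc. ICML, 2024.

[8] Y. Cai and W. Zheng, *Accelerated single-call methods for constrained min-max optimization*, Proc. ICLR, 2023.

[9] G. Dahlquist, *Convergence and stability in the numerical integration of ordinary differential equations*, Math. Scand. **4** (1956), 33–53.

[10] *Fast diagonal methods for hierarchical variational inequalities*, preprint, arXiv:2612.45819.

[11] N. Golowich, S. Pattathil and C. Daskalakis, *Tight last-iterate convergence rates for no-regret learning in multi-player games*, Proc. NeurIPS, 2020.

[12] A. Kharitenko and C. W. Scherer, *On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities*, arXiv:2210.14992.

[13] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Matecon **12** (1976), 747–756.

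[14] L. Liu, B. Tan and S. Y. Cho, *On the resolution of variational inequality problems with a double-hierarchical structure*, J. Nonlinear Convex Anal. **21** (2020), 377–386.

[15] D. A. Lorenz and T. Pock, *An inertial forward-backward algorithm for monotone inclusions*, J. Math. Imaging Vision **51** (2015), 311–325.

[16] Y. Malitsky, *Projected reflected gradient methods for monotone variational inequalities*, SIAM J. Optim. **25** (2015), 502–520.

[17] Y. Malitsky, *Golden ratio algorithms for variational inequalities*, Math. Program. **184** (2020), 383–410.

[18] Y. Malitsky and M. K. Tam, *A forward-backward splitting method for monotone inclusions without cocoercivity*, SIAM J. Optim. **30** (2020), 1451–1472.

[19] R. D. C. Monteiro and B. F. Svaiter, *On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean*, SIAM J. Optim. **20** (2010), 2755–2787.

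[20] L. D. Popov, *A modification of the Arrow–Hurwicz method for search of saddle points*, Math. Notes **28** (1980), 845–848.

[21] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim. **27** (2017), 640–660.

[22] H. Shugart and J. M. Altschuler, *Negative stepsizes make gradient-descent-ascent converge*, arXiv:2505.01423.

[23] S. Soe, M. K. Tam and V. Vetrivel, *GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes*, arXiv:2610.34975.

[24] Q. Tran-Dinh and Y. Luo, *Halpern-type accelerated and splitting algorithms for monotone inclusions*, arXiv:2110.08150.

[25] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.

[26] J. C. Willems, *Dissipative dynamical systems. Part I: General theory*, Arch. Rational Mech. Anal. **45** (1972), 321–351.

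[27] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and their Applications, 2001, pp. 473–504.

[28] T. Yoon and E. K. Ryu, *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm*, Proc. ICML, 2021.
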